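# A Square-Root Law for Random Assignment with Bounded-Delay Adversaries Who Read the Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a pickup-and-delivery fleet must be when its bounded-delay adversaries can read the queue of outstanding requests. The policy is random assignment, with requests dispatched in order of arrival. Charging the adversaries for the time they waste suggests a safety margin proportional to their proportion $F$. We show that, for many adversaries forming a small proportion of the fleet, the fleet size needed to keep the expected backlog bounded is instead

$$\lambda\Big(D+(1+o(1))\,\sigma\sqrt{(2D/w)\,F\ln(1/F)}\Big).$$

Here $\lambda$ is the request rate, $D$ and $w$ are the mean and minimum service times, and $\sigma$ measures how much the pairing of agents with requests matters. Sufficiency holds on every map with $\sigma>0$ and for every delay bound. Necessity holds on nondegenerate maps with equal street lengths, given a fine dispatch clock and a delay allowance of at least $w+1$ street lengths. Under the same conditions, one adversary costs a fleet of $N$ agents the capacity of $\Theta(\sqrt{N\ln N})$ agents. Hiding the queue restores a linear margin.

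## I. Introduction

We study a fleet that serves randomly arriving pickup-and-delivery requests, one request per agent at a time. Some agents are adversarial. They accept every assignment and complete it, but they may finish late by a bounded amount. This is the *bounded-delay model* of Francos, Garces and Gil [1]. The designer wants a fleet large enough to keep the number of outstanding requests bounded.

Fleet-size conditions for cooperative agents appear in [2]–[4]. For random assignment, [1] adds to the cooperative requirement $\lambda D$ a term $2\Delta\lambda F$, which accounts for the time wasted by a proportion $F$ of agents with delay bound $\Delta$. Later work considers informed and coordinated adversaries who falsify their locations and abandon requests [5], [6].

A delay, however, does more than waste time. By choosing when to become available, an agent chooses which request it removes from the queue. This changes which requests the other agents receive, and therefore when those agents next become available. We ask: *how much capacity can adversaries destroy through this choice?* Random assignment looks immune to such steering because it ignores locations. We show that it is not, and we determine the loss to first order.

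Our contributions, all for random assignment with requests taken in arrival order, are as follows.

- **A sufficient condition** on the fleet size that is explicit and holds on every map, for every delay bound and against every strategy (Theorem 1).
- **An attack** that reads only the first $3N$ outstanding requests (Theorem 2). It requires a nondegenerate map, at least $2N$ clock ticks per street, and $\Delta\ge w+1$. It makes the backlog grow linearly with positive probability.
- **A matching threshold.** Under these assumptions, the two bounds agree, including the constant, as the number of adversaries grows and $F\to0$ (Theorem 3). For a single adversary they agree in order (Corollary 1).

Several related ideas should be credited. Spencer, Sudan and Xu [7] show that deleting jobs with knowledge of the future can greatly reduce queueing delay. Castro et al. [8] study drivers who cherry-pick trips in a first-in-first-out system. Neither concerns steering the service times of other servers. Our upper bound uses the familiar principle that a choice of entropy $H$ biases a statistic by at most about $\sigma\sqrt{2H}$ [9]. Shifting one random sequence against another resembles last-passage percolation near an axis, where the gain is a square root without a logarithm [10]. The main work here is to obtain the logarithm and the constant. We do so by making each delay control the alignment of two later groups of agents.

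## II. Problem Formulation

### A. Environment

The map is a finite, strongly connected directed graph with shortest-path distance $d$. Every street takes one unit of time to traverse. The dispatcher acts at *ticks*, which occur $L$ times per unit of time. This is the discrete-time model of [1] on the graph obtained by subdividing each street into $L$ edges.

The fleet has $N$ agents. A fixed set of $A$ of them is adversarial, and $F=A/N$.

### B. Request Model

The numbers of requests arriving at different ticks are independent Poisson variables with mean $\lambda/L$. A request has a *type* $r=(\rho_r,\delta_r)$, consisting of distinct pickup and drop-off nodes of the map. Types are i.i.d. and independent of arrival times. We write $Y$ for a random type and consider only types of positive probability.

Let $q$ be the distribution of $\delta_Y$, with support $X$. Initially there are no requests, and all agents are idle at nodes of $X$.

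A *job* is a pair $(x,r)$, meaning that an agent at $x\in X$ is assigned a request of type $r$. Its *length* is

$$c(x,r)=d(x,\rho_r)+d(\rho_r,\delta_r).$$

Let $w$ and $W$ be the minimum and maximum of $c$. Define

$$f(x)=E[c(x,Y)],\qquad g(r)=\sum_xq(x)c(x,r),\qquad D=E[g(Y)].$$

The part of the length that depends on the pairing is

$$h(x,r)=c(x,r)-f(x)-g(r)+D.$$

It satisfies $E[h(x,Y)]=0$ for every $x$. We set

$$v(x)=E[h(x,Y)^2],\qquad \sigma^2=\sum_xq(x)v(x),\qquad \beta=\max|h|.$$

### C. Adversarial Influence Model

Idle agents do not move. A cooperative agent completes a job in time $c(x,r)$. As in [1], an adversarial agent may add a delay of at most $\Delta$ time units, in whole ticks, to each of the two legs of a job.

**Definition 1.** A *strategy* chooses the delays of all adversaries from the history of the system, including the types of the outstanding requests. It is *blind* if it uses no information about the types of requests that have not yet been assigned.

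No strategy knows future arrivals.

### D. Stability of a Policy

Let $Q_t$ be the number of unassigned requests after the assignments at time $t$.

**Definition 2.** The system is *stable* if $\sup_tE[Q_t]<\infty$, and *unstable* otherwise.

## III. Policy of Interest

At each tick, *random assignment* goes through the outstanding requests in order of arrival. It gives each one to a uniformly random available agent, until either the requests or the available agents run out. This is Algorithm 1 of [1], with the order of the requests made explicit.

Equivalently, the dispatcher draws an independent uniform ranking of the agents at every tick, and the available agents take requests in that order.

## IV. Background: The Linear Condition and an Accounting Identity

When initial locations have distribution $q$, the condition of [1, Theorem 4] reads

$$N\ge\lambda(D+2\Delta F)\tag{1}$$

in our units. That paper formalizes bounded backlog through a workload inequality and does not specify what the adversaries observe. Its proof treats each pickup as independent of the location of the assigned agent. Reading the queue lets the adversaries destroy this independence, even for the cooperative agents.

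To isolate the effect, put $\bar c(r)=f(\delta_r)+g(r)-D$. Then $E[\bar c(Y)]=D$. Averaging the triangle inequality $c(x,r')\le c(x,r)+c(\delta_r,r')$ over $x$ and $r'$ shows that $\bar c\ge0$. Also $\bar c\le2W$.

Each job of an agent starts where its previous job ended. So, for any collection consisting of finitely many consecutive jobs of each of at most $N$ agents, telescoping gives

$$\Big|\sum c(x,r)-\sum\bar c(r)-\sum h(x,r)\Big|\le NW,\qquad \sum v(x)\le\sum v(\delta_r)+N\beta^2.\tag{2}$$

Besides standard Chernoff, Azuma and bounded-difference estimates, we use two classical inequalities.

*Freedman's inequality* [11]. Let $M$ be a martingale with $M_0=0$, increments bounded by $\beta$, and predictable quadratic variation $\langle M\rangle$. For $V,y>0$,

$$\Pr\big(M_n>\sqrt{2Vy}+\beta y,\ \langle M\rangle_n\le V\big)\le e^{-y}.$$

*The Sudakov–Fernique inequality* [12]. If centered Gaussian vectors $Z,Z'$ satisfy $E(Z_s-Z_{s'})^2\ge E(Z'_s-Z'_{s'})^2$ for all $s,s'$, then $E\max_sZ_s\ge E\max_sZ'_s$.

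## V. Theoretical Results

We first bound the damage that any strategy can cause. We then construct an attack, and finally compare the two bounds.

### A. A Sufficient Condition on the Fleet Size against Every Strategy

Let $\varphi=\min\{1/2,\ A/(w\lambda)\}$ and $H=-\varphi\ln\varphi-(1-\varphi)\ln(1-\varphi)$.

**Theorem 1.** *For every map, every $L$ and every $\Delta$, random assignment is stable against every strategy if*

$$N-A>\lambda\big(D+\sigma\sqrt{2H}+\beta H\big).\tag{3}$$

*It is stable against every blind strategy if $N-A>\lambda D$.*

*Proof.* Choose $\zeta>0$ so small that $N-A>(\lambda+\zeta)D'$, where

$$D'=D+\zeta+\sqrt{2(\sigma^2+\zeta)(H+\zeta)}+\beta(H+\zeta).$$

For ticks $s<t$, let $\mathcal E_{s,t}$ be the event that $Q_s=0$ and the backlog is positive at every tick of $(s,t]$. We show that its probability decays exponentially in $T=t-s$, uniformly in $s$.

Condition on the history up to $s$. Put $n=\lceil(\lambda+\zeta)T\rceil$, and let $Y_1,\dots,Y_n$ be the types of the next $n$ arrivals. Except with probability exponentially small in $T$, at most $n$ requests arrive in $(s,t]$, and

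$$\sum_{l\le n}\bar c(Y_l)\le n(D+\zeta),\qquad \sum_{l\le n}v(\delta_{Y_l})+N\beta^2\le n(\sigma^2+\zeta).\tag{4}$$

The adversaries begin at most $A(T/w+1)$ jobs in $(s,t]$. For large $T$, the set of indices they take therefore belongs to a fixed family of at most $e^{nH}$ subsets of $\{1,\dots,n\}$. The family consists of all subsets if $\varphi=1/2$, and of those of size at most $\varphi n$ otherwise.

For each fixed $S$ in this family, consider a virtual system containing only the cooperative agents, started from their states at time $s$. From the next tick on, they serve the requests $Y_l$, $l\notin S$, in order. Each agent takes a request as soon as it is available, and ties are broken by the dispatcher's rankings.

In this system, the location $x_l$ of the agent that takes request $l$ depends only on the rankings and on earlier types. Hence $\sum_{l\notin S}h(x_l,Y_l)$ is a martingale sum with predictable variation $\sum_{l\notin S}v(x_l)$. Apply Freedman's inequality with $V=n(\sigma^2+\zeta)$ and $y=n(H+\zeta)$, and take a union bound over $S$. By (2), (4) and $\bar c\ge0$, outside a further event of probability $e^{-\zeta n}$,

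$$\sum_{l\notin S}c(x_l,Y_l)\le nD'+NW\quad\text{for every }S\text{ in the family.}\tag{5}$$

On $\mathcal E_{s,t}$, take $S$ to be the set of indices actually assigned to adversaries by time $t$. The real and virtual cooperative agents then coincide until $t$. Each of them is occupied with these requests from time $s+W$ until $t$. The left side of (5) is thus at least $(N-A)(T-W)$, which contradicts (5) for large $T$. This proves the exponential decay.

If $Q_t>0$, then $\mathcal E_{s,t}$ occurs for some $s$, where we set $Q=0$ at the tick before the start. On that event, $Q_t$ is at most the number of arrivals in $(s,t]$. By Cauchy–Schwarz,

$$E[Q_t]\le\sum_{s<t}\big(\lambda(t-s)+1\big)\Pr(\mathcal E_{s,t})^{1/2},$$

which is bounded uniformly in $t$.

Under a blind strategy, $Y_l$ is independent of everything that determines which agent receives it. The sum of $h$ over the real cooperative jobs among these $n$ requests is then already a martingale sum. No union bound is needed, and the argument applies with $H$ replaced by $0$. ∎

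The delay bound does not appear in (3). While requests are waiting, the adversaries affect the other agents only through the set of requests they take, and $H$ bounds the entropy of that set per request.

### B. An Attack That Steers the Cooperative Agents

The attack needs two assumptions. Section VI verifies the first for a broad class of street networks.

**Assumption 1 (nondegenerate map).** We have $\sigma>0$ and $w\ge2$, and the following hold.

(a) There are types $r_1,r_2$ with $c(\delta_{r_1},r_2)=c(\delta_{r_2},r_1)=w$.

(b) There are types $r_3,r_4$ and nodes $y_0,y_1,y_2\in X$ with

$$c(y_0,r_3)=w,\quad c(y_1,r_3)=w+1,\quad c(y_2,r_3)\ge w+2,\quad \min_i c(y_i,r_4)\ge w+2.$$

(c) The total lengths of the sequences of consecutive jobs that return an agent to its starting node have greatest common divisor $1$.

**Assumption 2 (timing).** $L\ge2N$ and $\Delta\ge w+1$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a constant $b_0$, depending only on $\varepsilon$, the map and the type distribution, with the following property. Let $k\ge3$ be odd, $N\ge b_0k$ and $A\ge1$. Put $P=\lceil(wk+1)/2\rceil$ and $\alpha=\min\{1,A/P\}$. If*

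$$\lambda D\ge N-(\alpha-\varepsilon)\,\sigma\sqrt{kN\ln(N/k)/D},\tag{6}$$

*then some strategy that reads only the first $3N$ outstanding requests achieves $\liminf_tQ_t/t>0$ with positive probability. In particular, random assignment is unstable.*

*Proof.* Call $A'=\min\{A,P\}$ of the adversaries *active*. The other $C=N-A'$ agents, including any remaining adversaries, never delay and are called *passive*. Set

$$b=C/k,\qquad \omega=\lfloor b/\ln b\rfloor,\qquad K=\lceil\sqrt b/\ln^5b\rceil.$$

Since $N/k-w\le b\le N/k$, we may assume that $b$ is large. Constants in $O(\cdot)$ depend only on the map and the type distribution. Constants in $\Omega(\cdot)$ may also depend on $\varepsilon$, which we take to be less than $1$.

In Steps 1–4 the queue is an infinite i.i.d. sequence $Y_1,Y_2,\dots$, and every agent is initially busy. Job lengths are integers, so a passive agent always becomes available at the same time modulo $1$. Call this its *phase*. We suppose that the passive phases are at least two ticks apart, cyclically. Step 5 reaches this situation from the empty system.

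**Step 1: The schedule.** A *slot* is a tick at the phase of a passive agent. Number the slots $0,1,2,\dots$. Slots $u$ and $u+C$ belong to the same agent and are one time unit apart. A slot is *free* if its agent becomes available then. Its *location* is then that agent's location. *Gap* $u$ is the tick just before slot $u$. No gap is a slot.

Let $z_j=\lfloor jb\rfloor$. *Block* $j$ runs from gap $z_j$ up to, but not including, gap $z_{j+1}$. Its first $\omega$ slots form its *head*, and its other slots form its *tail*. Because $z_{j+k}=z_j+C$, a passive job of length $c$ begun in block $j$ ends at the corresponding slot of block $j+ck$.

The even blocks fall into $P$ residue classes modulo $2P$. Give each active agent its own class. If its job would end during block $j$ without delay, it prolongs the drop-off leg and *attends* the first block $i>j$ of its class.

Suppose that the head of block $i$ has $n$ free slots. The attending agent chooses a *position* $p_i\in\{1,\dots,n+1\}$. It becomes available in the gap before the $p_i$-th free slot, or in gap $z_i+\omega$ if $p_i=n+1$. It thus takes the $p_i$-th of $n+1$ consecutive requests, which we call the requests of the head.

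These delays are legal. Indeed, $i+1\le j+2P+1\le j+(w+1)k$, so each delay is at most $w+1$. No two agents become available at the same tick, so the dispatcher's randomness plays no role.

A *plan* is a sequence of positions $p_i\in\{1,\dots,\omega+1\}$, where a position exceeding $n+1$ is read as $n+1$. A plan and the queue determine the whole run.

**Step 2: What one position controls.** Let an attended head have free locations $x_1,\dots,x_n$ and requests $R_1,\dots,R_{n+1}$. Put

$$\chi(x,r)=\big(\mathbf 1\{c(x,r)=w\},\ \mathbf 1\{c(x,r)=w+1\}\big),$$

$$V(p)=(V^0(p),V^1(p))=\sum_{t<p}\chi(x_t,R_t)+\sum_{t>p}\chi(x_{t-1},R_t).\tag{7}$$

If the head belongs to block $i$, position $p$ makes $V^0(p)$ of its passive jobs end in block $i+wk$, and $V^1(p)$ of them end in block $i+(w+1)k$.

The attending agent *wants* type $r_2$ if it stands at $\delta_{r_1}$, and type $r_1$ otherwise. Position $p$ is *admissible* if $R_p$ is the wanted type. The attended block is *rich* if there are $K$ values of $V^0$, each of which occurs with at least $K$ distinct values of $V^1$ among admissible positions. Otherwise it is *poor*.

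Let $\kappa(x,x')=E[(h(x,Y)-h(x',Y))^2]$ and $\gamma=\frac18\big(\min_xq(x)/(2D)\big)^4$. A block is *regular* if the following two conditions hold.

- **(R1)** Its head contains at least $\gamma\omega$ disjoint runs of four consecutive free slots with locations $y_2,y_0,y_2,y_1$.
- **(R2)** The free locations $x_1,\dots,x_m$ of its tail satisfy
$$\sum_{t=\omega+1}^{m-\ell}\kappa(x_t,x_{t+\ell})\ge2(1-\varepsilon)\sigma^2b/D\qquad\text{for all }1\le\ell\le\omega.$$

A passive job is *scored* if it begins in a tail and is not among the first $\omega$ jobs of that tail. The next lemma is proved in Appendix I. It holds for all plans at once, so it also covers a plan chosen by looking ahead.

**Lemma 1.** *Let $b$ be large. Almost surely, for all sufficiently large $I$ and every plan, the first $I$ blocks have these properties:*

*(a) at most $\varepsilon I$ of them are irregular;*

*(b) at most $\varepsilon I$ of them are both regular and poor;*

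*(c) the sum of $h$ over their unscored passive jobs is at least $-4\beta\sqrt b\,I$.*

**Step 3: Using each position twice.** Since $k$ is odd, exactly one of $j-wk$ and $j-(w+1)k$ is even. Call that block the *source* of block $j$. If the source $i$ is attended, define the *offset* $s_j$ to be $V^0(p_i)$ when $j=i+wk$, and $V^1(p_i)$ when $j=i+(w+1)k$. If the source is unattended or has negative index, put $s_j=0$. In all cases $0\le s_j\le\omega$.

We build a plan in stages $j=0,1,2,\dots$. Stage $j$ acts on the source $i$ of block $j$, provided that it is attended.

- If $i$ is poor, fix $p_i=1$.
- If $i$ is rich and $j=i+wk$, select one of $K$ values $s$ of $V^0$ that witness richness. Require $p_i$ to be admissible with $V^0(p_i)=s$, but leave it otherwise undecided.
- If $i$ is rich and $j=i+(w+1)k$, select one of $K$ values of $V^1$ compatible with the earlier requirement. Fix an admissible $p_i$ that realizes both values.

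The selection rule is given in Step 4. It can be evaluated while many positions are still undecided, for the following reason.

**Lemma 2.** *All plans that obey the stages before $j$ agree on:*

*(i) whether the source of $j$ is attended and, if so, its wanted type and the locations and requests of its head;*

*(ii) the free locations $x_1,\dots,x_{m_j}$ of the tail of block $j$;*

*(iii) the number $\theta_j$ such that exactly $\theta_j+s_j$ requests are assigned before that tail.*

*Proof.* We use induction on $j$, so the earlier stages are well defined. Put $i_0=j-(w+1)k$. Every attended block before $i_0$ has its position fixed, so the runs coincide before block $i_0$.

Every job lasts at least $wk$ blocks. In the blocks before $i_0+wk=j-k$, the runs therefore agree on the free slots, their locations, attendance, and the locations of attending agents. Hence they assign the same number of requests in each of these heads and tails. The jobs begun there are the same, except for the pairing inside attended heads of index at least $i_0$. The source of $j$ is at most $j-2k$, because $w\ge2$. This proves (i).

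Now let $j-k\le j'\le j$. Apart from initial jobs, a passive job of length $c$ ending in block $j'$ began at the corresponding slot of block $j'-ck\le j-2k$. The tails of block $j'$ therefore have the same free slots and locations in all runs, which proves (ii).

The jobs ending in the head of $j'$ can differ only if they began in an attended head of index at least $i_0$. This requires either $c=w$, or else $c=w+1$ and $j'=j$. For $j'<j$, the number of such jobs was fixed at stage $j'$. For $j'=j$, it is $s_j$.

Finally, an agent attending a block $j'\le j$ began its previous job, unless that job is initial, in a block $i<j-wk$. The type of that job was fixed at stage $i+wk<j$. So attendance agrees through block $j$. Adding these counts proves (iii). ∎

**Step 4: The loss of throughput.** By Lemma 2, offset $s$ gives the scored jobs of block $j$ the total

$$G_j(s)=\sum_{t=\omega+1}^{m_j}h(x_t,Y_{\theta_j+s+t}).$$

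At stage $j$ we select the available offset that maximizes $G_j(s)$. Write $G_j$ for the resulting value.

We check that these sums involve only requests that no earlier stage has read. Let $U_j=\theta_j+m_j+\omega$ and $U_{-1}=0$. For $j\ge1$, the number of requests assigned before block $j$ is $\theta_{j-1}+s_{j-1}+m_{j-1}$. This number is at most $U_{j-1}$ and at most $\theta_j$. Consequently,

$$U_{j-1}\le\theta_j+\omega\le U_j.$$

By induction, the data of Lemma 2 are determined by $Y_1,\dots,Y_{U_{j-1}}$, and stage $j$ reads no request beyond $U_j$. Thus $U_{j-1}$ is a stopping time. Let $\mathcal F_{j-1}$ be the information up to it. Every request in $G_j(s)$ has index greater than $\theta_j+\omega$, so these requests are i.i.d. given $\mathcal F_{j-1}$.

In particular, $E[G_j\mid\mathcal F_{j-1}]\ge0$ for every $j$. Call block $j$ *productive* if it is regular and its source is rich. Appendix II proves the following.

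**Lemma 3.** *Let $b$ be large. If block $j$ satisfies (R2) and its source is rich, then*

$$E[G_j\mid\mathcal F_{j-1}]\ge(1-\varepsilon)\,\sigma\sqrt{b\ln b/D}.$$

We now count productive blocks. Among the first $I$ blocks, $\alpha I/2+o(I)$ belong to the classes of active agents. By Lemma 1, at most $2\varepsilon I$ are poor.

Suppose that two successive blocks attended by an agent are rich. By Assumption 1(a), the job it begins in the second has length $w$. Since $2P>wk$, it then attends the very next block of its class. Any other job makes it skip at most $W$ blocks of its class. Hence at least $(\alpha/2-O(\varepsilon))I$ of the first $I$ blocks are rich. Each rich block is the source of two blocks, so at least $(\alpha-O(\varepsilon))I$ of the first $I$ blocks are productive, for large $I$.

The variables $G_j$ are bounded. Combine the strong law for martingale differences with Lemma 3 and Lemma 1(c). Almost surely, for large $I$, the passive jobs begun in the first $I$ blocks satisfy

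$$\sum h\ \ge\ \Big((\alpha-O(\varepsilon))\,\sigma\sqrt{b\ln b/D}-4\beta\sqrt b\Big)I.\tag{8}$$

These blocks last $I/k+O(1)$ time units, so the total length of their passive jobs is at most $bI+o(I)$. Let $n_I$ be the number of all requests assigned in them. At most $I$ of these go to active agents. By the strong law, the passive jobs therefore satisfy $\sum\bar c\ge Dn_I-2WI-o(I)$. Now (2) and (8) give

$$D\limsup_I\frac{n_I}{I}\le b-(\alpha-O(\varepsilon))\,\sigma\sqrt{b\ln b/D}+4\beta\sqrt b+2W.$$

For large $b$, the last two terms are absorbed by the $O(\varepsilon)$ term. Let $\Lambda(t)$ count the requests assigned by time $t$. Multiplying by $k$ yields

$$D\limsup_t\frac{\Lambda(t)}t\le N-(\alpha-O(\varepsilon))\,\sigma\sqrt{kN\ln(N/k)/D}.$$

Run the argument with $\varepsilon$ replaced by a sufficiently small constant multiple of itself. Then (6) implies $\limsup_t\Lambda(t)/t<\lambda$ almost surely.

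**Step 5: A finite queue.** Position $p_i$ is known after stage $j=i+(w+1)k$. Blocks $i$ through $j$ span less than $w+2\le2w$ time units, so each agent begins at most two jobs in them. Stage $j$ reads at most $\omega$ further requests. When block $i$ starts, $p_i$ can thus be computed from the history and the first $2N+\omega\le3N$ outstanding requests.

Fix an integer $Z$ and number the ticks from $0$. With positive probability, the arrivals up to tick $2C-1$ are exactly these:

- one request at each of ticks $0,2,\dots,2C-2$, assigned to a passive agent;
- one request at each of ticks $1,3,\dots,2A'-1$, assigned to an active agent;
- $Z$ requests at tick $2C-1$.

Since $L\ge2N$, all agents are then busy, and the passive phases are separated as required. The adversaries follow Steps 1–4, with slot $0$ at time $1$, as long as the backlog exceeds $3N$. In all other circumstances they add no further delay.

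Let $\Pi(t)$ count the later arrivals up to time $t$. Almost surely, $\liminf_t(\Pi(t)-\Lambda(t))/t>0$, and so $\inf_t(\Pi(t)-\Lambda(t))$ is finite. Its law does not depend on $Z$. For large $Z$, the event that $Z+\Pi(t)-\Lambda(t)>3N$ for all $t$ therefore has positive probability. On this event the real run equals the infinite-queue run, and $\liminf_tQ_t/t>0$. Fatou's lemma gives $E[Q_t]\to\infty$. ∎

Intuitively, an adversary has about $b$ positions to choose from. They produce only about $\sqrt b$ different offsets in any one later block, because (7) behaves like a random walk in $p$. Steering one block would thus use only half of the entropy of the choice. The two coordinates of $V$ form a planar random walk, which visits nearly $b$ distinct points. Steering two blocks therefore uses essentially all of it.

### C. The Fleet-Size Threshold

Define

$$\Gamma(F)=\sigma\sqrt{\frac{2D}{w}\,F\ln\frac1F}.$$

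**Theorem 3.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ there are $A_0$ and $F_0>0$, depending only on $\varepsilon$, the map and the type distribution, such that the following holds whenever $A\ge A_0$ and $F\le F_0$.*

*(a) If $N\ge\lambda\big(D+(1+\varepsilon)\Gamma(F)\big)$, random assignment is stable against every strategy.*

*(b) If $N\le\lambda\big(D+(1-\varepsilon)\Gamma(F)\big)$, some strategy makes it unstable.*

*Part (a) needs only $\sigma>0$ and $0<F\le F_0$.*

*Proof.* (a) By concavity of entropy, $\lambda H$ is nondecreasing in $\lambda$, and hence so is the right side of (3). It suffices to check (3) at $\lambda=N/(D+(1+\varepsilon)\Gamma)$. There, as $F\to0$,

$$\varphi=(1+o(1))\frac{DF}{w},\qquad \sigma\sqrt{2H}=(1+o(1))\Gamma,\qquad \beta H+\frac A\lambda=o(\Gamma).$$

So (3) holds for small $F$.

(b) Let $k$ be the largest odd integer with $wk+1\le2A$. Then $\alpha=1$. As $A\to\infty$ and $F\to0$, we have $k=(1+o(1))2A/w$ and $N/k\to\infty$, and

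$$\sigma\sqrt{kN\ln(N/k)/D}=(1+o(1))\,N\Gamma/D.$$

The hypothesis gives $\lambda D\ge N-(1-\varepsilon)N\Gamma/D$. Theorem 2 applies with $\varepsilon/2$. ∎

**Corollary 1.** *Let $A=1$. Under Assumptions 1 and 2, there are constants $c_1,c_2>0$, depending only on the map and the type distribution, such that the following holds for all large $N$. Random assignment is stable against every strategy if $\lambda D\le N-c_2\sqrt{N\ln N}$. Some strategy makes it unstable if $\lambda D\ge N-c_1\sqrt{N\ln N}$.*

*Proof.* For stability, it suffices to check (3) at the largest permitted $\lambda$, where $H=O(\ln N/N)$. For instability, apply Theorem 2 with $k=3$ and $\varepsilon=\alpha/2$. ∎

For fixed $\Delta$, the ratio $\Gamma(F)/(2\Delta F)$ tends to infinity as $F\to0$. Condition (1) therefore does not guarantee bounded backlog against adversaries who read the queue. This remains so if its term $2\Delta F$ is multiplied by any constant.

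The factor $D/w$ in $\Gamma$ also has a simple meaning. Each job gives an adversary another opportunity to steer, so the attack favors short jobs and short delays. For large $k$, an active agent on schedule completes a request about every $w$ time units, against about $D$ for a cooperative agent.

## VI. Case Study: Two-Way Street Networks

Consider any connected, nonbipartite map with two-way streets and diameter at least $2w$, where $w\ge2$ is an integer. Suppose that the possible requests are exactly the pairs at distance at least $w$, with arbitrary positive probabilities. We verify Assumption 1.

Every node is at distance at least $w$ from some node. So every node is both a pickup and a drop-off, and $\min c=w$.

If $\sigma$ were zero, $d(x,y)$ would be a function of $x$ plus a function of $y$. This would give $2d(x,y)=d(x,x)+d(y,y)=0$ for all $x,y$, which is false.

For (a), take a trip of length $w$ and its reverse. For (b), let $r_3$ be a trip of length $w$, let $y_0,y_1,y_2$ be the first three nodes of its route, and let $r_4$ be a longest trip.

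For (c), suppose that $e$ divides the length of every closed sequence of jobs. Then there is a function $\psi$ with $c(x,r)\equiv\psi(\delta_r)-\psi(x)\pmod e$. For adjacent nodes $x,y$ and a type $r$ with pickup $y$, we get

$$\psi(y)-\psi(x)\equiv c(x,r)-c(y,r)=1\pmod e.$$

Thus $e$ divides the length of every closed walk in the map. The map is two-way and nonbipartite, so $e=1$.

For example, take a ring of nine streets, with $w=2$ and uniformly distributed requests. Then $D=47/9$ and $\sigma^2=140/81$, so $\Gamma(F)\approx3.00\sqrt{F\ln(1/F)}$. With $\Delta=3$, the corresponding term in (1) is $6F$.

## VII. Conclusion

Under Assumptions 1 and 2, with many adversaries and small $F$, the fleet margin for random assignment is governed by the entropy of the adversaries' choices. Its leading term does not depend on the delay bound. Theorem 1 also gives a remedy on every map: if the types of unassigned requests are kept private, one additional cooperative agent per adversary suffices.

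The lower bound is asymptotic, and we have not optimized $b_0$ or the probability of the initial event in Step 5. It uses equal street lengths and a clock fine enough to avoid ties. We leave open the threshold for coarse clocks, where random tie-breaking interferes with prediction. We make no claim about instantaneous assignment.

## Appendix I: Proof of Lemma 1

At most $(\omega+1)^I\le b^I$ plans differ on the first $I$ blocks. We bound each failure probability for a fixed plan, multiply by $b^I$, and apply the Borel–Cantelli lemma. Under a fixed plan, the agent that receives a request is determined by earlier requests. Each assigned type is therefore independent of the past.

**Part (a).** At each of its slots, record a passive agent's destination and remaining travel time, just before assignment. Under a fixed plan, these records form $C$ independent copies of a finite Markov chain. It moves from $(x,0)$ to $(\delta_Y,c(x,Y)-1)$, and from $(x,\tau)$ to $(x,\tau-1)$ when $\tau>0$.

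On its reachable states, the chain is irreducible, and it is aperiodic by Assumption 1(c). Successive drop-offs are i.i.d. with law $q$, and the long-run mean job length is $D$. The stationary probability of $(x,0)$ is therefore $q(x)/D$.

Fix a small $\zeta>0$, depending on $\varepsilon$. Choose $m_0$ so that, from every state, the chain is within $\zeta$ of stationarity in total variation after $m_0$ steps. Say that block $j$ belongs to *round* $\lfloor j/k\rfloor$. Each passive agent has one slot per round. Given all records up to $m_0$ rounds earlier, the records in a round are independent, and each is within $\zeta$ of stationarity.

Under this conditioning, each of $\lfloor\omega/4\rfloor$ disjoint quadruples in a head shows the pattern of (R1) with probability at least $8\gamma$. So (R1) fails with probability $e^{-\Omega(\omega)}$.

A tail has at least $(1-O(\zeta))b/D$ free slots, except with probability $e^{-\Omega(b)}$. Given which slots are free, their locations are independent, with laws within $O(\zeta)$ of $q$. Since $\sum_xq(x)h(x,r)=0$ for every $r$, the mean of $\kappa$ under $q\otimes q$ is $2\sigma^2$. Each location appears in at most two terms of the sum in (R2). For small $\zeta$, the bounded-difference inequality and a union bound over $\ell$ show that (R2) fails with probability $e^{-\Omega(b)}$.

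Now take any set $J$ of blocks beyond the first $m_0$ rounds. At least $|J|/m_0$ of them lie in rounds congruent modulo $m_0$. Conditioning successively on these rounds shows that all blocks of $J$ are irregular with probability at most $e^{-\Omega(\omega|J|)}$. For large $I$, the probability that (a) fails for some plan is thus at most $(2b)^Ie^{-\Omega(\omega I)}$. This is summable when $b$ is large.

**Part (b).** Condition on the history before an attended block that satisfies (R1). Its free locations and wanted type are then known, and $R_1,\dots,R_{n+1}$ are i.i.d. Call the index of the first location of each run in (R1) a *candidate*. For $p<p'$, equation (7) gives

$$V(p')-V(p)=\chi(x_p,R_p)-\chi(x_{p'-1},R_{p'})+\sum_{p<t<p'}\big[\chi(x_t,R_t)-\chi(x_{t-1},R_t)\big].\tag{9}$$

The terms are independent, and their means telescope to zero. Each coordinate has variance $O(\omega)$.

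Suppose that $p$ and $p'$ are $\ell$ places apart in the list of candidates. The sum in (9) then has $\ell$ indices with $(x_{t-1},x_t)=(y_2,y_0)$. By Assumption 1(b), each contributes $(1,0)$ if $R_t=r_3$ and $(0,0)$ if $R_t=r_4$. It also has $\ell$ indices with $(x_{t-1},x_t)=(y_2,y_1)$, which contribute $(0,1)$ or $(0,0)$ in the same way.

Reveal which of these $2\ell$ requests lie in $\{r_3,r_4\}$, and reveal all other requests completely. Then (9) is a constant plus a pair of independent binomial variables with a fixed success probability in $(0,1)$. Their numbers of trials $\ell_0,\ell_1$ are themselves independent binomials with mean proportional to $\ell$. Therefore

$$\Pr\big(V(p')=V(p)\big)\le O(1)\,E\big[(1+\ell_0)^{-1/2}\big]\,E\big[(1+\ell_1)^{-1/2}\big]=O(1/\ell).$$

Form $\lfloor\ln^2b\rfloor$ disjoint groups of $M=\Theta(b/\ln^3b)$ consecutive candidates. Let $\pi$ be the probability of the wanted type. By the inequalities of Markov and Chebyshev, with suitable constants, each group has all of the following properties with probability at least $1/2$:

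- only $O(M\ln M)$ ordered pairs of its candidates have equal values of $V$;
- at least $\pi M/2$ of its candidates are admissible;
- all but $\pi M/4$ of its candidates have $V$ within $O(\sqrt\omega)$ of the value at its first candidate.

In that case, Cauchy–Schwarz shows that the admissible candidates give $\Omega(M/\ln M)=\Omega(b/\ln^4b)$ distinct values of $V$ in a square with at most $\sqrt b$ lattice points per side.

In a poor block, fewer than $K$ columns of this square contain $K$ or more admissible values. The square would then contain at most $2K\sqrt b=O(b/\ln^5b)$ such values. So, for large $b$, one successful group makes the block rich.

By (9), different groups depend on disjoint sets of requests. The block is thus poor with conditional probability at most $2^{-\lfloor\ln^2b\rfloor}$. By successive conditioning, the probability that (b) fails for some plan is at most $(2b)^I2^{-\varepsilon I\lfloor\ln^2b\rfloor}$. This is summable when $b$ is large.

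**Part (c).** Whether a job is passive and unscored is known before its type is drawn. There are at most $2\omega I$ such jobs. For a fixed plan, Azuma's inequality bounds the failure probability by

$$\exp\Big(-\frac{(4\beta\sqrt b\,I)^2}{4\beta^2\omega I}\Big)\le b^{-4I}.$$

This remains summable after multiplication by $b^I$. ∎

## Appendix II: Proof of Lemma 3

Condition on $\mathcal F_{j-1}$, and let $\mathcal S\subseteq\{0,\dots,\omega\}$ be the set of $K$ available offsets. Write $(G_j(s))_{s\in\mathcal S}=\sum_l\xi_l$, where

$$\xi_l(s)=\begin{cases}h(x_{l-s},Y_{\theta_j+l})&\text{if }\omega<l-s\le m_j,\\0&\text{otherwise.}\end{cases}$$

There are $O(b)$ nonzero vectors $\xi_l$. They are independent and centered. For distinct $s,s'\in\mathcal S$ and $\ell=|s-s'|$, condition (R2) gives

$$E\big(G_j(s)-G_j(s')\big)^2\ge\sum_{t=\omega+1}^{m_j-\ell}\kappa(x_t,x_{t+\ell})\ge2(1-\varepsilon)\sigma^2b/D.$$

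Let $\xi'_l$ be independent centered Gaussian vectors with the same covariances as the $\xi_l$. Using Sudakov–Fernique, compare their sum with $K$ independent normal variables of variance $(1-\varepsilon)\sigma^2b/D$. Since $\ln K=(\frac12-o(1))\ln b$,

$$E\max_s\sum_l\xi'_l(s)\ge(1-o(1))\sqrt{2(1-\varepsilon)\sigma^2(b/D)\ln K}=\big(\sqrt{1-\varepsilon}-o(1)\big)\,\sigma\sqrt{b\ln b/D}.$$

We transfer this bound by Lindeberg replacement with a smoothed maximum, as in [13]. Let

$$\Phi(z)=b^{1/3}\ln\sum_{s\in\mathcal S}\exp(b^{-1/3}z_s).$$

This function differs from $\max_sz_s$ by at most $b^{1/3}\ln K$. Its third derivative in a direction $a$ is $b^{-2/3}$ times a third central moment of the coordinates of $a$. That derivative is therefore at most $8b^{-2/3}\|a\|_\infty^3$ in absolute value.

We have $\|\xi_l\|_\infty\le\beta$. The coordinates of $\xi'_l$ consist of at most $|X|+1$ distinct Gaussian variables, each of variance at most $\beta^2$, so $E\|\xi'_l\|_\infty^3=O(1)$. The first two moments of $\xi_l$ and $\xi'_l$ agree. By Taylor's theorem, replacing one by the other changes the expectation of $\Phi$ by $O(b^{-2/3})$.

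The two expected maxima thus differ by $O(b^{1/3}\ln b)=o(\sqrt{b\ln b})$. Since $\sqrt{1-\varepsilon}>1-\varepsilon$, the lemma follows. ∎

## References

[1] R. M. Francos, D. Garces, and S. Gil, "Provably stable multi-agent routing with bounded-delay adversaries in the decision loop," arXiv:2504.00863, 2025.

[2] K. Treleaven, M. Pavone, and E. Frazzoli, "Asymptotically optimal algorithms for pickup and delivery problems with application to large-scale transportation systems," arXiv:1202.1327, 2012.

[3] K. Spieser, K. Treleaven, R. Zhang, E. Frazzoli, D. Morton, and M. Pavone, "Toward a systematic approach to the design and evaluation of automated mobility-on-demand systems: A case study in Singapore," in *Road Vehicle Automation*, 2014, pp. 229–245.

[4] D. Garces, S. Bhattacharya, D. Bertsekas, and S. Gil, "Approximate multiagent reinforcement learning for on-demand urban mobility problem on a large map," in *Proc. IEEE ICRA*, 2024, pp. 6843–6849.

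[5] R. M. Francos, D. Garces, O. E. Akgün, and S. Gil, "Operational reliability of deadline-constrained task assignment: Stability characterization and adversarial routing," arXiv:2511.05715.

[6] R. M. Francos, D. Garces, O. E. Akgün, N. D. Bastian, and S. Gil, "Trust-aware sequential decision making and rollout planning for resilient multi-robot systems," arXiv:2608.25690, 2026.

[7] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Annals of Applied Probability*, vol. 24, 2014.

[8] F. Castro, H. Ma, H. Nazerzadeh, and C. Yan, "Randomized FIFO mechanisms," arXiv:2111.10706, 2021.

[9] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[10] J. B. Martin, "Limiting shape for directed percolation models," *Annals of Probability*, vol. 32, 2004.

[11] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, pp. 100–118, 1975.

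[12] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*. Springer, 2007, ch. 2.

[13] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213, 2005.
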